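# Correlation Can Save Samples: Sharp High-SNR and Sparse Limits of Segmented Compressive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segmented compressive sampling (CS) forms additional, correlated samples by permuting segments of a few sampling waveforms. For Gaussian waveforms and long i.i.d. signals, we find the smallest sampling rate over all choices of permutations in two regimes. For a finite-alphabet source of entropy $H$ and a bounded distortion measure with zero-rate distortion $D_0$, the rate needed for distortion $D$ is asymptotic to $2H(1-D/D_0)/\log\gamma$ as the signal-to-noise ratio (SNR) $\gamma$ grows. For Bernoulli($p$) spikes under normalized squared error, at any fixed SNR, it is asymptotic to $2(1-D)h(p)/\log(1+(1-D)\gamma)$ as $p\to0$. In both regimes the best correlated samples beat independent Gaussian samples and the permutations analyzed by Fang, Vorobyov and Jiang. We also consider unrestricted sampling matrices, for fair bits at bit error rate $\frac12-\epsilon$ and high SNR. There, as $\epsilon\to0$, the known rate-distortion bound is too small by a factor asymptotic to $\pi\log(1/\epsilon)$.

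## I. Introduction

In CS, a signal $x\in\mathbb R^n$ is estimated from $m$ noisy samples
$$y=\sqrt\gamma\,\Phi x+z. \tag{1}$$
An analog-to-information converter realizes each row of $\Phi$ by a branch of mixer and integrator (BMI). The segmented architecture of Taheri and Vorobyov [2] reads every BMI at the end of each sub-period and builds further samples from readings of different BMIs. It thus produces many samples with few BMIs, but the samples are correlated.

Fang, Vorobyov and Jiang [1] studied two families of permutations for this architecture. They showed that the sampling rate $\delta=m/n$ must satisfy
$$\delta\ge \frac{2R(D)}{\log(1+\gamma)}, \tag{2}$$
with an additional correlation penalty that vanishes as $n\to\infty$. Here $R(D)$ is the rate-distortion function, and (2) goes back to Sarvotham, Baron and Baraniuk [3]. Two questions remain. How far is (2) from the true limit? And at a fixed number of samples, is correlation necessarily harmful?

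For independent Gaussian samples, the mutual information and mean-square error are given by replica formulas [4], [5]. The information formula was extended to certain matrix products in [6]. For sparse binary signals, these formulas yield an all-or-nothing threshold [7]. Reeves and Gastpar [8], [9] observed that *rate sharing*, in which some columns of $\Phi$ are set to zero, saves samples when partial recovery suffices. A segmented matrix has identically distributed entries, so it cannot do this directly. Over $\mathbb F_2$, sharing is optimal among linear encoders under Hamming distortion. Ancheta proved this for fair bits and Wu for biased bits; see [10].

In this paper, we answer both questions for Gaussian waveforms, at high SNR and for very sparse spikes. A suitable set of permutations imitates rate sharing without changing any waveform. Our main results are converses showing that no other set does better in these regimes. For fair bits and unrestricted matrices, we also find the sharp high-SNR improvement of (2) near zero rate. Decoders are not required to be computationally efficient.

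The converses build on the multiple-access view of support recovery [11], the area theorem [12], and the $2/\pi$ bound on the linear part of a Boolean function [14].

Section II sets up the model and constructs the permutations. Section III gives the main results, Section IV evaluates them, and Section V concludes. The lower bounds are proved in the appendices.

## II. Problem Formulation, Assumptions and Preliminaries

### A. Preliminaries

In (1), $z\sim\mathcal N(0,I_m)$. Logarithms are natural, $h$ is the binary entropy function, and $\|\cdot\|_1$ is the trace norm.

For a class $\mathcal C$ of sampling matrices, $\delta_{\mathcal C}(D,\gamma)$ is the infimum of all $\delta$ with the following property. Along some sequence of lengths $n\to\infty$, there are matrices in $\mathcal C$ and decoders with $m/n\to\delta$ and
$$\limsup \frac1n\sum_i\mathbb E\,d(x_i,\hat x_i)\le D.$$
Limits in the SNR or in the sparsity are taken after this limit.

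### B. Stochastic Signal Assumptions

- **(S1)** The entries of $x$ are i.i.d. on a finite real alphabet, with mean 0, variance 1 and entropy $H$.
- **(S2)** The distortion $d$ is nonnegative and bounded, every letter has a reproduction of zero distortion, and $D_0=\min_{\hat x}\mathbb E\,d(x_1,\hat x)>0$.

For squared error, reproductions lie in the convex hull of the alphabet. We write $\Delta$ for the smallest distance between letters and $p_*>0$ for the smallest letter probability.

### C. Samples Assumptions

- **(M1)** $\Phi$ is independent of $(x,z)$, is known to the decoder, and satisfies $\mathbb E\|\Phi\|_F^2\le m$.
- **(M2)** The first $q$ rows, one per BMI, have i.i.d. $\mathcal N(0,1/n)$ entries. Each row is divided into $q$ segments of length $l=n/q$.
- **(M3)** Each further row is specified by a fixed permutation $\sigma$ of $[q]$. Its $j$th segment is the $j$th segment of row $\sigma(j)$.
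- **(M4)** Either the permutations are distinct cyclic shifts of one sequence, or $q$ is prime and they are all the maps $j\mapsto aj+c \pmod q$ with $a$ in a given set of nonzero slopes.

The class **all** is defined by (M1), and the class **seg** by (M1)–(M3). The latter is the architecture of [1] with Gaussian waveforms. The class **net** adds (M4), which describes the two families analyzed in [1]. The class **ind** consists of matrices with i.i.d. $\mathcal N(0,1/n)$ entries.

Let $M_j$ be the $m\times m$ zero-one matrix indicating which pairs of rows use the same BMI in segment $j$. The columns of a segmented matrix are independent, and those in segment $j$ have law $\mathcal N(0,M_j/n)$. Moreover,
$$\operatorname{tr}M_j=m,\qquad q\le m. \tag{3}$$
The class ind fits this description with $q=1$ and $M_1=I$. For $w\in\mathbb R_+^q$, put
$$|w|=\sum_jw_j,\qquad M(w)=\sum_jw_jM_j,\qquad L(w)=\tfrac12\log\det(I+\gamma M(w)),$$
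and let $G=M(\mathbf 1/q)$.

**Lemma 1:** *In the classes net and ind, $\|G-I\|_1=O(\sqrt m)$ and $\|M_j\|_F^2=O(m^{3/2})$.*

*Proof:* The claim is immediate for ind. For net, the rows form $g\le\max\{2,\sqrt m\}$ groups of size at most $q$. Rows in the same group share no segment, and rows in different groups share exactly one. Hence $q(G-I)$ is an all-ones matrix minus a direct sum of all-ones matrices, and $\|G-I\|_1\le2m/q\le2g$. Each row of $M_j$ has at most $g$ ones. ∎

**Lemma 2:** *If $0\le u\le w$ coordinatewise, then*
$$L(w)-L(u)\le\tfrac m2\log(1+\gamma|w-u|), \tag{4}$$
$$L(w)-L(u)\le\tfrac12\log(1+\gamma)\,\big(m|w-u|+\|M(w)-I\|_1\big). \tag{5}$$

*Proof:* The function $X\mapsto\log\det(I+X)$ is subadditive on positive semidefinite matrices. So $L(w)-L(u)\le L(w-u)$, and (4) follows from (3) and the arithmetic-geometric mean inequality.

For (5), let $\mu_a\ge\nu_a$ be the ordered eigenvalues of $M(w)\succeq M(u)$. By concavity,
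$$\frac{\log(1+\gamma\mu_a)-\log(1+\gamma\nu_a)}{\log(1+\gamma)}\le\max\{\mu_a,1\}-\min\{\nu_a,1\}\le\mu_a-\nu_a+|\mu_a-1|.$$
Sum over $a$. ∎

The next lemma constructs the permutations. They make a fraction $1-\theta$ of the signal contribute the same offset to every additional sample, so that the decoder can remove it.

**Lemma 3:** *Let $0<\theta\le1$, $0<\gamma'<\theta\gamma$ and $\delta'>0$. Suppose that independent Gaussian samples at SNR $\gamma'$ achieve distortion $D'$ along every sequence with $m/n\to\delta'$. Then*
$$\delta_{\rm seg}\big(\theta D'+(1-\theta)D_0,\gamma\big)\le\theta\delta'.$$
*For $\theta=1$, the same bound holds for $\delta_{\rm net}$.*

*Proof:* Let $r$ run through the primes, and set $q=\lceil r/\theta\rceil$, $l=\lceil r/\delta'\rceil$ and $n=ql$. Label the first $r$ segments and the first $r$ BMIs by $\mathbb Z_r$. For every $a\ne0$ and every $c$ in $\mathbb Z_r$, take the permutation that maps $j\in\mathbb Z_r$ to $aj+c$ and fixes the other $q-r$ indices. Then $m=q+r(r-1)$ and $m/n\to\theta\delta'$. For $\theta=1$, (M4) holds.

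Let $U_{b,j}$ be the inner product of the $j$th signal segment $x^{(j)}$ with the $j$th segment of row $b$. The additional samples are
$$y_{a,c}=\sqrt\gamma\sum_{k\in\mathbb Z_r}U_{ak+c,k}+\xi+z_{a,c},$$
where $\xi$ does not depend on $(a,c)$. Fix $j\in\mathbb Z_r$ and form
$$\tilde y_b=(r-1)^{-1/2}\sum_{a\ne0}y_{a,b-aj}.$$
For $k\ne j$, the index $b+a(k-j)$ runs through $\mathbb Z_r\setminus\{b\}$. Therefore
$$\tilde y_b=\sqrt{\gamma(r-1)}\,U_{b,j}-\sqrt{\frac{\gamma}{r-1}}\sum_{k\in\mathbb Z_r\setminus\{j\}}U_{b,k}+\xi'+\tilde z_b,$$
where $\xi'$ does not depend on $b$ and the $\tilde z_b$ are i.i.d. standard Gaussian.

Project $\tilde y$ onto an orthonormal basis of $\mathbf 1^\perp$. This removes $\xi'$ and gives
$$\sqrt{\gamma(r-1)/q}\;\Psi x^{(j)}+z',$$
where $\Psi$ is a known $(r-1)\times l$ matrix with i.i.d. $\mathcal N(0,1/l)$ entries. Given the other signal segments, $z'$ is independent of $(\Psi,x^{(j)})$ and has law $\mathcal N(0,(1+O(1/r))I_{r-1})$. Its divergence from standard Gaussian noise is $O(1/r)$.

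The observation is thus within $o(1)$, in total variation, of a system of independent samples whose rate tends to $\delta'$ and whose SNR tends to $\theta\gamma$. The decoder adds noise to lower the SNR to $\gamma'$. Since $d$ is bounded, each of these $r$ segments is reproduced with distortion at most $D'+o(1)$. The remaining segments are reproduced by the best constant. ∎

The construction uses $q\sim\sqrt m/\theta$ BMIs.

## III. Main Results

### A. Case 1: Finite Alphabets at High SNR

**Theorem 1:** *Under (S1)–(S2), for every $0<D<D_0$,*
$$\lim_{\gamma\to\infty}\tfrac12\delta_{\rm seg}(D,\gamma)\log\gamma=H\Big(1-\frac D{D_0}\Big), \tag{6}$$
*whereas*
$$\lim_{\gamma\to\infty}\tfrac12\delta_{\rm net}(D,\gamma)\log\gamma=\lim_{\gamma\to\infty}\tfrac12\delta_{\rm ind}(D,\gamma)\log\gamma=H. \tag{7}$$

*Proof:* The lower bounds are proved in Appendix A. For the upper bounds, first consider independent samples and decode by least squares over the typical set, which has $e^{nH+o(n)}$ elements. A sequence $x'$ that differs from $x$ in at least $\eta n$ places fits $y$ at least as well as $x$ with probability at most
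$$\mathbb E\,e^{-\gamma\|\Phi(x-x')\|^2/8}\le(1+\gamma\Delta^2\eta/4)^{-m/2}.$$
By the union bound, the symbol error rate is at most $\eta+o(1)$ whenever
$$\tfrac\delta2\log(1+\gamma\Delta^2\eta/4)>H. \tag{8}$$
This proves the upper bound for ind. Now apply Lemma 3 with $\gamma'=\theta\gamma/2$ and $\eta$ sufficiently small. Taking $\theta=1$ gives the bound for net. Taking $\theta$ arbitrarily close to $1-D/D_0$ from above gives the bound for seg. ∎

At high SNR, the convex function $R(D)$ in (2) must therefore be replaced by the line joining $(0,H)$ to $(D_0,0)$. Independent samples and the permutations of [1] gain nothing, to first order, from a tolerance for distortion. The best permutations reduce the sampling rate by the factor $1-D/D_0$.

This is consistent with the capacity penalty in [1]. The permutations of Lemma 3 do not raise the capacity bound. They direct the available information to a part of the signal that can be decoded.

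### B. Case 2: Sparse Spikes at Any SNR

The numerical study in [1] concerns sparse spikes of equal amplitude. To model them, let
$$x_i=\frac{b_i-p}{\sqrt{p(1-p)}},\qquad b_i\sim\text{Bernoulli}(p),$$
with squared error distortion, so that $D_0=1$.

**Theorem 2:** *For this source, every $\gamma>0$ and every $0<D<1$,*
$$\lim_{p\to0}\frac{\delta_{\rm seg}(D,\gamma)}{h(p)}=\frac{2(1-D)}{\log(1+(1-D)\gamma)}, \tag{9}$$
*whereas*
$$\lim_{p\to0}\frac{\delta_{\rm net}(D,\gamma)}{h(p)}=\lim_{p\to0}\frac{\delta_{\rm ind}(D,\gamma)}{h(p)}=\frac2{\log(1+\gamma)}. \tag{10}$$

The value for ind is due to Reeves, Xu and Zadik [7].

*Proof:* The lower bounds are proved in Appendix B. For the upper bounds, we use the following result of [7]. Fix $\gamma'>0$ and $c>1$, and take independent Gaussian samples at SNR $\gamma'$ with
$$m/n\to\frac{2c\,h(p)}{\log(1+\gamma')}.$$
Then the limit superior of the minimum mean-square error per entry tends to 0 as $p\to0$.

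This gives the bound for ind. Apply Lemma 3 with $\theta=1$ for net, and with $\theta>1-D$ for seg. After $p\to0$, let $c\downarrow1$ and $\gamma'\uparrow\theta\gamma$, and for seg let $\theta\downarrow1-D$. ∎

The function $t/\log(1+t\gamma)$ is strictly increasing, so (9) is strictly smaller than (10) at every SNR. Also $R(D)\le(1-D)h(p)$ by convexity, so (9) is strictly larger than the bound (2).

The factor $1-D$ inside the logarithm reflects the energy spent on the segments that are not decoded. Theorem 2 shows that no choice of permutations avoids this loss.

### C. Case 3: Unrestricted Sampling Matrices

We next ask how much of the gap between (2) and (6) is due to the segmented model. Let the $x_i$ be uniform on $\{-1,1\}$, with Hamming distortion and $D=\frac12-\epsilon$. Then $R(D)\sim2\epsilon^2$ as $\epsilon\to0$, while the right-hand side of (6) is $2\epsilon\log2$.

**Theorem 3:** *For this source, both the limit inferior and the limit superior of*
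$$\tfrac12\,\delta_{\rm all}(\tfrac12-\epsilon,\gamma)\log\gamma$$
*as $\gamma\to\infty$ are equal to*
$$(2\pi+o(1))\,\epsilon^2\log(1/\epsilon),\qquad\epsilon\to0. \tag{11}$$

*Proof:* The lower bound is proved in Appendix C. For the upper bound, let $\Sigma_k$ be a sum of $k$ fair signs. Let $k$ be the largest odd integer with $\mathbb E|\Sigma_k|/(2k)>\epsilon$. By the central limit theorem, $k\sim1/(2\pi\epsilon^2)$.

Split $x$ into blocks of length $k$. The block sums, divided by $\sqrt k$, form a source satisfying (S1), of entropy $H(\Sigma_k)\le\frac12\log k+O(1)$. Take independent Gaussian samples of this source. The resulting map of $x$ satisfies (M1).

By (8), the sums are recovered with arbitrarily small error rate using $(2+o(1))H(\Sigma_k)/\log\gamma$ samples per block. Estimate each bit by the sign of its block sum. With exact sums, the bit error rate is $\frac12-\mathbb E|\Sigma_k|/(2k)<D$. Finally,
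$$H(\Sigma_k)/k\le(2\pi+o(1))\epsilon^2\log(1/\epsilon). \qquad ∎$$

Thus (2) can be raised by an unbounded factor for every sampling matrix, whatever the correlation among its rows, and (11) gives the factor to first order. The theorem also shows that the optimality of time sharing over $\mathbb F_2$ [10] fails over the reals.

## IV. Numerical Results

The following values are evaluations of the limiting formulas.

**Numerical Example 1:** For fair bits under Hamming distortion, the table gives the high-SNR limit of $\frac12\delta\log_2\gamma$.

| $D$ | Bound (2) | Best permutations | net and ind |
|---|---|---|---|
| 0.10 | 0.531 | 0.8 | 1 |
| 0.25 | 0.189 | 0.5 | 1 |
| 0.40 | 0.029 | 0.2 | 1 |

At $D=0.25$, the best permutations halve the number of samples. They still need about 2.6 times as many as (2) indicates.

**Numerical Example 2:** For sparse spikes at 20 dB, the table gives the limit of $\delta/h(p)$ as $p\to0$, with $h(p)$ in nats.

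| $D$ | Bound (2), at most | Best permutations | net and ind |
|---|---|---|---|
| 0.2 | 0.347 | 0.364 | 0.433 |
| 0.5 | 0.217 | 0.254 | 0.433 |
| 0.8 | 0.087 | 0.131 | 0.433 |

At $D=0.5$, correlation saves 41% of the samples.

## V. Conclusion

We have determined the optimal sampling rate of segmented CS with Gaussian waveforms, for finite alphabets at high SNR and for very sparse spikes at any SNR. In both regimes, well-chosen correlation lowers the number of samples needed for a positive distortion. For unrestricted matrices and fair bits, we found the sharp high-SNR rate near distortion $\frac12$. The optimal permutations at a fixed SNR and fixed sparsity, and the analog of (11) at other distortions, are not determined here.

## Appendix A: Lower Bounds in Theorem 1

Fix a matrix ensemble in seg or ind, and put $\delta=m/n<1/16$. By (3), $l\ge1/\delta$. Constants $C$ depend only on the source and the distortion measure.

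For $B\subseteq[q]$, write $L_B=L(\mathbf 1_B/q)$. For $l'\le l$, let $f(B,l')$ be the mutual information, given $\Phi$, of the system that retains only the first $l'$ columns of each segment in $B$.

**Lemma 4:** *We have $f(B,l)\le L_B$ and*
$$f(B,l')\ge\min_{B'\subseteq B}\big\{L_{B'}+l'H|B\setminus B'|\big\}-Cn\sqrt\delta.$$

*Proof:* The first claim is the Gaussian maximum-entropy bound, since the samples of that system have covariance $I+\gamma M(\mathbf 1_B/q)$.

For the second claim, we use the Bhattacharyya bound on mutual information (see [13]). For an observation $o$ with densities $p_x$, let $x'$ be an independent copy of $x$, and set
$$\beta(x,x')=\int\sqrt{p_xp_{x'}},\qquad Z(x)=\mathbb E_{x'}\beta(x,x').$$
Then
$$I(x;o)\ge-\mathbb E\log Z(x). \tag{12}$$
Indeed, with $s(o)=\mathbb E_{x'}\sqrt{p_{x'}(o)}$ and $p(o)=\mathbb E_{x'}p_{x'}(o)$, both
$$\frac{s(o)}{Z(x)\sqrt{p_x(o)}}\qquad\text{and}\qquad\frac{p(o)}{s(o)\sqrt{p_x(o)}}$$
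have mean one. Applying Jensen's inequality to each and adding gives (12).

For $o=(y,\Phi)$,
$$\beta(x,x')=\det\Big(I+\frac\gamma{4n}\sum_{j\in B}\|x^{(j)}-x'^{(j)}\|^2M_j\Big)^{-1/2}.$$
Let $B'$ be the set of segments in which $x$ and $x'$ differ in more than $\delta l$ places. With $\kappa=\min\{1,\Delta^2\delta/4\}$, we have $\beta(x,x')\le\kappa^{-m/2}e^{-L_{B'}}$.

Put $\iota_j=-\log P(x^{(j)})$ and $\zeta=h(\delta)+\delta\log(1/p_*)$. Given $x$, the probability that $j\notin B'$ is at most
$$P(x^{(j)})\sum_{k\le\delta l}\binom lk p_*^{-k}\le e^{-\iota_j+l\zeta}.$$
The segments of $x'$ are independent, so
$$Z(x)\le\kappa^{-m/2}e^{n\zeta}\sum_{B'\subseteq B}\exp\Big(-L_{B'}-\sum_{j\in B\setminus B'}\iota_j\Big).$$
Since $\mathbb E|\iota_j-l'H|\le C\sqrt l$, the bound (12) gives the stated minimum with an error of at most
$$q\log2+\tfrac m2\log(1/\kappa)+n\zeta+Cq\sqrt l.$$
Using $q\le\delta n$ and $l\ge1/\delta$, this is at most $Cn\sqrt\delta$. ∎

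Take $l'=l-\lceil\delta^{1/4}l\rceil\ge(1-2\delta^{1/4})l$. Choose $B$ to minimize
$$L_B+l'H(q-|B|),$$
and let $\theta=1-|B|/q$. We compare $B$ first with its subsets and then with $[q]$.

*Comparison with subsets.* By the choice of $B$, the minimum in Lemma 4 equals $L_B$. Hence
$$f(B,l)-f(B,l')\le Cn\sqrt\delta.$$
Let $y_B$ be the observation of the system retaining all columns of the segments in $B$, and let $U$ be the set of columns deleted in passing from $l$ to $l'$. By the chain rule, the left-hand side equals $I(x_U;y_B\mid\Phi)$. By independence of the $x_i$, this is at least $\sum_{i\in U}I(x_i;y_B\mid\Phi)$.

Columns within a segment are exchangeable, and $U$ contains at least a fraction $\delta^{1/4}$ of each segment in $B$. Also, $y$ is a degraded version of $y_B$ for the coordinates in these segments. Therefore
$$\sum_{i\text{ in the segments of }B}I(x_i;y\mid\Phi)\le Cn\delta^{1/4}.$$
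Pinsker's inequality gives $\mathbb E\,d(x_i,\hat x_i)\ge D_0-C\sqrt{I(x_i;y\mid\Phi)}$. By the Cauchy–Schwarz inequality, every decoder has average distortion at least
$$(1-\theta)D_0-C\delta^{1/8}. \tag{13}$$

*Comparison with $[q]$.* The choice of $B$ also gives
$$(1-2\delta^{1/4})\,nH\theta\le L_{[q]}-L_B. \tag{14}$$

Now consider a sequence achieving distortion $D$ at a large SNR $\gamma$. We may assume that its limiting rate $\delta$ is at most $3H/\log\gamma$, since otherwise there is nothing to prove. By (13),
$$\liminf_n\theta\ge1-D/D_0-o(1),$$
where $o(1)$ refers to $\gamma\to\infty$. Bounding (14) by (4) gives
$$\tfrac\delta2\log(1+\gamma)\ge(1-o(1))H(1-D/D_0),$$
which is the lower bound in (6).

For net and ind, use (5) instead:
$$(1-2(m/n)^{1/4})H\theta\le\tfrac12\log(1+\gamma)\Big(\frac{\theta m}n+\frac{\|G-I\|_1}n\Big).$$
The last term vanishes by Lemma 1, and $\theta$ stays bounded away from zero. Dividing by $\theta$ proves the lower bounds in (7). ∎

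## Appendix B: Lower Bounds in Theorem 2

Let $A=\{i:b_i=1\}$ and $\bar p=1-p$. After removing the known mean, the observation is
$$y=\sum_{i\in A}v_i+z.$$
The $v_i$ are known, independent, centered Gaussian vectors, with covariance $\gamma M_j/(np\bar p)$ in segment $j$. Write $v_T=\sum_{i\in T}v_i$, and let $K_T$ be its covariance.

Reveal the number $k_j$ of spikes in each segment, which can only help the decoder, and put $k=\sum_jk_j$. Draw $A'$ from the posterior law of $A$ given $(y,\Phi,(k_j))$. Let $S=A\setminus A'$, and let $s_j$ be its size in segment $j$. Define
$$\rho=\frac{\mathbb E|A\cap A'|}{np},\qquad w_j=\frac{k_j}{np\bar p},\qquad u_j=\frac{s_j}{np\bar p}.$$
The sum of the posterior variances of the $b_i$ has expectation $\mathbb E|S|$. Hence every decoder has distortion at least
$$\frac{\mathbb E|S|}{np\bar p}\ge1-\rho. \tag{15}$$

**Lemma 5:** *With $\omega=m/(np)$,*
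$$\rho\log\frac1p\le\frac{\mathbb E[L(w)-L(u)]}{np}+\log(4+2\omega)+\sqrt\omega.$$

*Proof:* Condition on the counts $(k_j)$, and let $\varphi$ be the density of $z$. For $T\subseteq A$ with segment counts $t_j$, define
$$Z_T=\sum_{A'':\,A\setminus A''=T}P(A'')\,\varphi(y-v_{A''}),\qquad P_T=\prod_j(k_j/l)^{k_j-t_j},$$
where $P$ is the prior given the counts. Let $Q_T$ be the density of $\mathcal N(v_{A\setminus T},I+K_T)$ at $y$. Then $Z=\sum_TZ_T$ is the density of $y$ given $\Phi$ and the counts. Given $(A,\Phi,y)$, the event $S=T$ has probability $Z_T/Z$.

In each term of $Z_T$, the vector $v_{A''\setminus A}$ is independent of $(y,(v_i)_{i\in A})$. It has covariance $K_T$, because $A''$ and $A$ have the same counts. The sets $A''$ involved all contain $A\setminus T$, so their total prior mass is at most $P_T$. Thus
$$\mathbb E\big[Z_T\mid A,(v_i)_{i\in A},z\big]\le P_TQ_T.$$
By Jensen's inequality,
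$$\mathbb E\log\frac Z{P_SQ_S}\le\log\mathbb E\sum_{T\subseteq A}\frac{Z_T}{P_TQ_T}\le k\log2. \tag{16}$$

We bound the three terms on the left.

First, given only the counts, $y$ is Gaussian with covariance $I+\gamma M(w)$. Since conditioning on $\Phi$ reduces entropy,
$$\mathbb E\log Z\ge-\tfrac m2\log(2\pi e)-L(w).$$

Second,
$$-\log Q_S=\tfrac m2\log(2\pi)+L(u)+\tfrac12\chi_S,$$
where $\chi_T=(v_T+z)^{\mathsf T}(I+K_T)^{-1}(v_T+z)$. For each fixed $T$, this variable is chi-square with $m$ degrees of freedom. Therefore $\mathbb Ee^{\lambda(m-\chi_T)}\le e^{m\lambda^2}$ for $\lambda>0$. Maximizing over the $2^k$ sets $T$ gives
$$\mathbb E\chi_S\ge m-2\sqrt{mk\log2}.$$

Third,
$$-\log P_S\ge|A\cap A'|\log\frac1p-\sum_jk_j\log\Big(1+\frac{k_j}{pl}\Big).$$

Insert these bounds in (16) and average over the counts. The size-biased mean of $k_j$ is at most $1+pl$. By concavity, the last sum therefore has expectation at most $np\log(2+1/(pl))$. Finally, $1/(pl)\le\omega$ by (3), and $\mathbb E\sqrt{mk\log2}\le np\sqrt\omega$. Dividing by $np$ proves the lemma. ∎

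Consider a sequence achieving distortion $D$. By (15), $\liminf\rho\ge1-D$. Since $h(p)\sim p\log(1/p)$, we may assume that $\omega=O(\log(1/p))$. The last two terms in Lemma 5 are then $o(\log(1/p))$.

We have $\mathbb E|w-u|=\rho/\bar p$. By (4) and Jensen's inequality,
$$(\rho-o(1))\log\frac1p\le\frac\omega2\log\Big(1+\frac{\gamma\rho}{\bar p}\Big).$$
The ratio $\rho/\log(1+\gamma\rho)$ increases with $\rho$, so the lower bound in (9) follows.

For net and ind, note that $\mathbb EM(w)=G/\bar p$ and that the $w_j$ are independent, with total variance $1/(np\bar p)$. Using $\|X\|_1\le\sqrt m\|X\|_F$ and Lemma 1,
$$\mathbb E\|M(w)-I\|_1\le\|G-I\|_1+\frac{mp}{\bar p}+\sqrt{\frac{m\max_j\|M_j\|_F^2}{np\bar p}}=\frac{mp}{\bar p}+o(n)$$
as $n\to\infty$ for fixed $p$. Now (5) and Lemma 5 give
$$(\rho-o(1))\log\frac1p\le\frac\omega2\cdot\frac{\rho+p}{\bar p}\,\log(1+\gamma).$$
Since $\rho$ stays bounded away from zero, this proves the lower bounds in (10). ∎

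## Appendix C: Lower Bound in Theorem 3

We use two standard facts. For a fair sign $X$ and any observation $o$,
$$I(X;o)\ge\tfrac12\,\mathbb E\big(\mathbb E[X\mid o]\big)^2. \tag{17}$$
For a sum $W$ of independent centered variables $W_i$, with total variance $\sigma^2>0$, the Wasserstein form of the Berry–Esseen theorem [15] gives
$$\mathbb E|W|\le\sigma\sqrt{2/\pi}+C\sigma^{-2}\sum_i\mathbb E|W_i|^3. \tag{18}$$
In this appendix, $C$ denotes absolute constants. A Gaussian summand can be omitted from the last sum by splitting it into many small independent pieces.

Fix a deterministic $\Phi$ and a number $0<\tau<1$. Let $\phi_i$ be the columns of $\sqrt\gamma\,\Phi$, and write $y_S=\sum_{i\in S}x_i\phi_i+z$. The quantity
$$F=\frac m2\log\Big(1+\frac{\gamma\|\Phi\|_F^2}{m\tau}\Big)$$
bounds the mutual information of every subsystem, even if the noise variance is reduced to $\tau$. If the optimal bit error rate is $\frac12-\epsilon'$, then
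$$2\epsilon'n=\sum_j\mathbb E\big|\mathbb E[x_j\mid y]\big|. \tag{19}$$

*Step 1: Delete the well-observed coordinates.* Start with $S=[n]$. While some $U\subseteq S$ with $|U|\le2$ has $I(x_U;y_S)\ge\tau$, delete $U$ from $S$. By the chain rule, each deletion lowers $I(x_S;y_S)$ by at least $\tau$. So at most $2F/\tau$ coordinates are deleted.

By (17) and independence, $\sum_j\mathbb E(\mathbb E[x_j\mid y])^2\le2F$. By the Cauchy–Schwarz inequality, the deleted coordinates contribute at most $2F/\sqrt\tau$ to (19).

For $j$ in the final set $S$, put
$$s=\operatorname{sign}\mathbb E[x_j\mid y_S],\qquad a_j=\mathbb E[sx_j].$$
The contribution of $j$ to (19) is at most $a_j$, since $y$ is degraded with respect to $y_S$. Also $a_j^2\le2\tau$ by (17).

*Step 2: Bound the linear part of $s$.* Condition on either value of $x_j$. Expand $s$ in Walsh functions of $(x_i)_{i\in S\setminus\{j\}}$ and Hermite polynomials of $z$. Its part of degree one has the form
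$$W=\sum_ic_ix_i+\langle g,z\rangle.$$
Under this conditioning, $s$ is a function of $y_{S\setminus\{j\}}$. Hence, by (17),
$$|c_i|\le\mathbb E\big|\mathbb E[x_i\mid y_{S\setminus\{j\}}]\big|\le\sqrt{2I(x_i,x_j;y_S)}\le\sqrt{2\tau}.$$
Let $\sigma^2=\mathbb EW^2$. Then (18) gives
$$\sigma^2=\mathbb E[sW]\le\mathbb E|W|\le\sigma\sqrt{2/\pi}+C\sqrt\tau.$$
It follows that
$$\sigma^2\le\nu:=2/\pi+C\sqrt\tau. \tag{20}$$

*Step 3: Remove part of the interference.* Write $z=\sqrt\tau z'+\sqrt{1-\tau}z''$, with $z'$ and $z''$ independent standard Gaussian vectors. For $t\in[\tau,1]$, let $T$ contain each element of $S\setminus\{j\}$ independently with probability $t$. Define
$$y'=x_j\phi_j+\sum_{i\in T}x_i\phi_i+\sqrt\tau z',\qquad X'=\mathbb E[x_j\mid T,y'],\qquad\kappa_j(t)=\mathbb EX'^2.$$
Since $x_j\to(T,y')\to y_S$ is a Markov chain, $a_j=\mathbb E[sX']$. Abbreviate $\kappa=\kappa_j(t)$. We have
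$$\mathbb E[X'\mid x_j]=\kappa x_j,\qquad\mathbb E\operatorname{Var}(X'\mid x_j)=\kappa(1-\kappa).$$

Given $x_j$, take the conditional expectation of $s$ with respect to $(T,x_T,z')$. A term of Walsh degree $d_1$ and Hermite degree $d_2$ keeps the fraction $t^{d_1}\tau^{d_2}\le t^{d_1+d_2}$ of its energy, and distinct terms remain orthogonal. By (20), this conditional expectation has variance at most $\nu t+t^2$.

Since $X'$ is a function of $(x_j,T,x_T,z')$, the Cauchy–Schwarz inequality gives
$$a_j=\kappa a_j+\mathbb E\operatorname{Cov}(s,X'\mid x_j)\le\kappa a_j+\sqrt{(\nu t+t^2)\,\kappa(1-\kappa)}.$$
Rearranging,
$$\kappa_j(t)\ge\frac{a_j^2}{\nu t+t^2+a_j^2}\ge\frac{a_j^2}{\nu t+t^2+2\tau}. \tag{21}$$

*Step 4: Integrate.* Let $J(t)$ be the expected mutual information of the system with noise variance $\tau$ that retains each column of $S$ independently with probability $t$. The derivative $J'(t)$ is the sum of the expected increments due to single columns. By the chain rule and (17),
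$$J'(t)=\sum_{j\in S}I(x_j;y'\mid T)\ge\tfrac12\sum_{j\in S}\kappa_j(t).$$
Since $0\le J\le F$, integrating (21) over $[\tau,1]$ yields
$$\sum_{j\in S}a_j^2\le\frac{2F}{\Lambda(\tau)},\qquad\Lambda(\tau)=\int_\tau^1\frac{dt}{\nu t+t^2+2\tau}.$$
As $\tau\to0$, we have $\Lambda(\tau)\sim\frac\pi2\log(1/\tau)$.

Combine this with Step 1, and average over $\Phi$ using (M1) and Jensen's inequality. Every scheme with bit error rate at most $\frac12-\epsilon$ then satisfies
$$2\epsilon\le\frac{2\varrho}{\sqrt\tau}+\sqrt{\frac{2\varrho}{\Lambda(\tau)}},\qquad\varrho=\frac m{2n}\log\Big(1+\frac\gamma\tau\Big). \tag{22}$$

Let $n\to\infty$ and then $\gamma\to\infty$, with $\tau$ fixed. Inequality (22) then holds with $\varrho$ equal to the limit inferior in Theorem 3.

Finally, choose $\tau=\epsilon^2\log^3(1/\epsilon)$ for small $\epsilon$. By the upper bound already proved, $\varrho=O(\epsilon^2\log(1/\epsilon))$. The first term on the right of (22) is therefore $o(\epsilon)$, and
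$$\varrho\ge(2-o(1))\,\epsilon^2\Lambda(\tau)=(2\pi-o(1))\,\epsilon^2\log(1/\epsilon). \qquad ∎$$
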